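\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SNR}{\operatorname{SNR}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Grad}{\operatorname{Grad}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtcolorbox{takeaway}[1]{colback=blue!5!white,colframe=black,fonttitle=\bfseries,title=Takeaway #1}

\title{The Signal-to-Noise Bound for Policy Optimization\\ Is Exactly Minimax and Needs No Oracle}
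\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates based on the signal-to-noise ratio (SNR) of the policy gradient have been proposed for reinforcement learning with verifiable rewards. They minimize an upper bound on the loss, and they depend on quantities that are not observed. We ask whether any algorithm can beat this bound, and whether any algorithm can reach it without an oracle. Suppose that the objective has one-sided smoothness $L$, the gradient variance is at most $\sigma^2$, and the squared gradient norm at loss $u$ is at least a superlinear function $\gamma(u)$. We prove that the dimension-free minimax loss after $T$ policy queries is $(1+o(1))\eps_T$, where
\[
2L\sigma^2\int_{\eps_T}^{\Delta}\frac{du}{\gamma(u)^2}=T
\]
and $\Delta$ bounds the initial loss. This is the value predicted by the SNR bound, including its leading constant. The lower bound covers all randomized first-order algorithms, even with binary rewards and the variance-optimal baseline given for free. The upper bound is attained by one algorithm that knows none of $L,\sigma,\gamma,\Delta$ and needs only finite variance. For objectives with a Lipschitz gradient, the same formula holds up to an absolute constant. In particular, the optimal complexity for $\gamma(u)=\mu u^a$, $a>1$, is $\Theta(\eps^{-(2a-1)})$, which is $\Theta(\eps^{-3})$ under weak gradient domination.
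\end{abstract}

\section{Introduction}
Policy gradients in reinforcement learning with verifiable rewards (RLVR) are very noisy. Huang, Sheng and Zheng~\cite{huang} measure noise-to-signal ratios above $10^4$. They propose to choose the baseline that minimizes the variance, and then to use, for a batch of size $N$, the learning rate
\begin{equation}\label{eq:rule}
\eta=\frac1L\cdot\frac{N\SNR}{1+N\SNR}.
\end{equation}
The problem they pose is to minimize the expected final loss. Rule~\eqref{eq:rule} minimizes an upper bound on that loss one step at a time, and they name this gap as the first limitation of their work.

Two questions follow. First, can another schedule, or another optimizer altogether, do better than the bound? A convergence rate cannot fully answer this. Halving~\eqref{eq:rule}, or changing the variance by twenty percent, leaves the rate unchanged, so these design choices are visible only in the leading constant. Second, can the bound be reached at all? Rule~\eqref{eq:rule} uses the true gradient norm, variance and smoothness. The implementation in~\cite{huang} estimates the SNR from the batch that it multiplies and clamps the result, and is not covered by the theorems there.

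We answer both questions for gradient-dominated objectives, the standard nonconvex setting in which the final loss can be controlled. Our contributions are:
\begin{itemize}
\item \textbf{A lower bound for every algorithm.} In the worst case, the expected loss is at least that of an explicit Markov chain whose mean decrease equals the SNR bound. This holds at every horizon (Section~\ref{sec:lower}).
\item \textbf{An algorithm with no oracle.} A method whose only input is the budget attains the SNR bound up to a factor $1+o(1)$, under finite variance (Sections~\ref{sec:upper} and~\ref{sec:method}).
\item \textbf{The exact minimax loss.} The two bounds match for every superlinear signal profile. Ignorance of the signal, the noise and the smoothness therefore has no asymptotic cost (Section~\ref{sec:exact}).
\item \textbf{Optimal rates for smooth objectives.} With a Lipschitz gradient, the lower bound survives up to an absolute constant. For $\gamma(u)=\mu u^a$ it raises the best lower bound known to us from $\eps^{-a}$ to the optimal $\eps^{-(2a-1)}$ (Section~\ref{sec:smooth}).
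\end{itemize}

\section{Related Work}
\paragraph{Baselines and Adaptive Learning Rates.}
The gradient-weighted baseline is classical~\cite{greensmith}, and step sizes of the form~\eqref{eq:rule} appear in~\cite{schaul,mccandlish}. Zhuang et al.~\cite{zhuang} learn the step size online from the smoothness bound, with $L$ known. Other methods adapt the batch size to the noise~\cite{byrd,papini}. Attia and Koren~\cite{attia} find stationary points without knowing the parameters, at a polylogarithmic cost. Our algorithm borrows the acceptance test of stochastic line search~\cite{paquette}, the measurement of progress by gradients along a step~\cite{cutkosky}, and the median trick~\cite{hsu}. What is new is that it loses neither a logarithm nor a constant.

\paragraph{Complexity of Stochastic and Policy Optimization.}
Under $\|\nabla J\|^2\ge\mu\cL^a$ with $1\le a\le2$, tuned stochastic gradient ascent needs $O(\eps^{-(2a-1)})$ samples~\cite{karimi,fatkhullin}. For policy gradient with $a=2$, see~\cite{yuan}. Masiha et al.~\cite{masiha} prove a lower bound of order $\eps^{-a}$ for $1<a\le2$, which variance reduction attains when the samples themselves are smooth. Cesani et al.~\cite{cesani} give nearly matching bounds under regularity assumptions on the policy. Yue et al.~\cite{yue} settle the deterministic case $a=1$. For stationary points, Arjevani et al.~\cite{arjevani} prove the $\eps^{-4}$ lower bound, and Paczolay et al.~\cite{paczolay} prove it in a black-box model of policy optimization.

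Our lower bounds use the chain functions and random rotations of~\cite{woodworth,carmon}. From~\cite{arjevani} we take the idea of revealing each link with small probability. The chain in Appendix~\ref{app:lower}, which loses no constant, is new. Exact complexities are known in deterministic smooth convex optimization~\cite{drori}, and we know of none for stochastic nonconvex optimization. The closest analogue is statistical: linear shrinkage attains the exact minimax risk over ellipsoids~\cite{pinsker}, and can be made adaptive at no asymptotic cost~\cite{efromovich}.

\section{Problem Setup}
\subsection{Objective Function}
Let $q$ be a random prompt, $\pi_\theta(o|q)$ a policy with $\theta\in\RR^d$, and $F(q,o)$ a reward. For $\beta\ge0$, put
\[
R=F(q,o)-\beta\log\frac{\pi_\theta(o|q)}{\pi_{\rm ref}(o|q)},\qquad
J(\theta)=\EE_{q,\,o\sim\pi_\theta}[R],\qquad \cL(\theta)=\sup J-J(\theta).
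\]
We normalize rewards so that $\cL\le1$. A problem comes with a baseline $b_\theta(q)$. A gradient sample is
\[
\hat g=(R-b_\theta(q))\,\nabla_\theta\log\pi_\theta(o|q),
\]
with mean $\nabla J(\theta)$ and covariance $\bH(\theta)$. We write $\SNR=\|\nabla J\|^2/\tr\bH$. Policies may be piecewise smooth. At a kink the score is given by a fixed convention, as in automatic differentiation, and $\nabla J$ still denotes $\EE\hat g$.

\subsection{Algorithms}
In a \emph{query}, the algorithm chooses any $\theta$ and either a fresh prompt or an earlier one. It samples or names an output and observes its reward, probability, score and baseline. Prompts are opaque, and queries are the only access to the policy. After $T$ adaptive queries, the algorithm returns any point $\hat\theta$. It may be randomized and has unlimited memory and computation. This allows momentum, preconditioning, clipping, replay and variance reduction.

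\subsection{Assumptions}
Fix $L,\sigma>0$ and $0<\Delta\le1/10$. A \emph{profile of order $a\ge1$} is an $L$-Lipschitz function $\gamma$ on $[0,2\Delta]$, with $\gamma(0)=0$, such that $\gamma(u)/u^a$ is positive and nondecreasing for $u>0$.

\begin{ass}[One-sided smoothness]\label{ass:smooth}
For all $\theta,\theta'$,
\[
J(\theta')\ge J(\theta)+\langle\nabla J(\theta),\theta'-\theta\rangle-\tfrac L2\|\theta'-\theta\|^2 .
\]
\end{ass}
\begin{ass}[Noise]\label{ass:noise}
For all $\theta$, $\tr\bH(\theta)\le\sigma^2$.
\end{ass}
\begin{ass}[Signal]\label{ass:signal}
We have $\cL(0)\le\Delta$, and $\|\nabla J(\theta)\|^2\ge\gamma(\cL(\theta))$ whenever $\cL(\theta)\le2\Delta$.
\end{ass}

Assumption~\ref{ass:smooth} is the only consequence of $L$-smoothness used to derive~\eqref{eq:rule}. Assumption~\ref{ass:signal} is a Kurdyka--\L ojasiewicz inequality. The case $\gamma(u)=\mu u$ is the Polyak--\L ojasiewicz condition, and $\gamma(u)=\mu u^2$ is weak gradient domination.

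The \emph{minimax loss} is
\[
\cM_T=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \EE\,\cL(\hat\theta).
\]
The supremum is over problems in all dimensions that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:signal}. The algorithm may know $d,L,\sigma,\gamma,\Delta$. Define $\cM_T^{\rm sm}\le\cM_T$ by requiring in addition that the policy is $C^\infty$ and $\nabla J$ is $L$-Lipschitz.

\subsection{The SNR Bound}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, a step with $N$ samples and learning rate~\eqref{eq:rule} decreases the expected loss by at least~\cite{huang}
\begin{equation}\label{eq:snrbound}
\frac{\|\nabla J\|^4}{2L(\|\nabla J\|^2+\sigma^2/N)}.
\end{equation}
At low SNR, the guarantee at loss $u$ is about $\gamma(u)^2/(2L\sigma^2)$ per query. We therefore define the \emph{predicted loss} $\eps_T$ by
\begin{equation}\label{eq:psi}
\Psi(\eps_T)=T,\qquad \Psi(u)=2L\sigma^2\int_u^\Delta\frac{dv}{\gamma(v)^2}.
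\end{equation}
The function $\Psi$ is convex and decreasing, and $\Psi(0+)=\infty$. For $A\ge1$ we have $\gamma(v/A)\le\gamma(v)/A$, so a change of variables gives
\begin{equation}\label{eq:scaling}
\Psi(u/A)\ge A\Psi(u),\qquad \eps_{AT}\ge\eps_T/A .
\end{equation}

\section{Main Result}\label{sec:main}
Limits are taken as $T\to\infty$ with $L,\sigma,\gamma,\Delta$ fixed.

\subsection{A Lower Bound for the Loss}\label{sec:lower}
\begin{thm}[Lower Bound]\label{thm:lower}
Fix $V_0\in(0,\Delta]$. Let $(V_t)$ be the Markov chain that moves from $v$ to $v-\gamma(v)/(2L)$ with probability $\gamma(v)/(\gamma(v)+\sigma^2)$, and otherwise stays at $v$. Then, for every $T$,
\[
\cM_T\ge\EE V_T .
\]
This holds already for problems with $\beta=0$, two outputs, binary rewards and the variance-optimal baseline.
\end{thm}

The mean decrease of the chain is exactly~\eqref{eq:snrbound} with $N=1$ and $\|\nabla J\|^2=\gamma(v)$. In the hard problems, a prompt reveals the next useful direction with probability about $\SNR/(1+\SNR)$. Knowing this direction is worth only one exact gradient step. Thus the shrinkage factor in~\eqref{eq:rule} is also the rate at which information arrives. The proof is in Appendices~\ref{app:hide} and~\ref{app:lower}.

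\subsection{An Upper Bound without an Oracle}\label{sec:upper}
\begin{thm}[Adaptive Upper Bound]\label{thm:upper}
Algorithm~\ref{alg} takes only $T$ as input. For all $L,\sigma,\Delta$ and every profile of order $a>1$, it satisfies
\[
\EE\,\cL(\hat\theta)\le(1+o(1))\,\eps_T ,
\]
uniformly over all problems that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:signal}.
\end{thm}

The true signal and noise may vary arbitrarily within their bounds, and no moment beyond the second is assumed. The proof is in Appendix~\ref{app:upper}. It uses only that gradient samples are independent and unbiased. It therefore also covers leave-one-out baselines, with a group of rollouts counted as one query and $\sigma^2$ bounding the variance of the group.

\subsection{The Exact Minimax Loss}\label{sec:exact}
\begin{thm}[Exact Minimax Loss]\label{thm:exact}
For every profile of order $a>1$, $\cM_T/\eps_T\to1$. In particular, for $\gamma(u)=\mu u^a$,
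\[
\cM_T=(1+o(1))\left(\frac{2L\sigma^2}{(2a-1)\mu^2T}\right)^{1/(2a-1)} .
\]
For $\gamma(u)=\mu u$, we have $\liminf T\cM_T\ge\bigl(1-\frac{\mu}{2L}\bigr)^2\,2L\sigma^2/\mu^2$.
\end{thm}

The proof is in Appendix~\ref{app:exact}. Since $\eps_T$ depends on $\sigma$ and $T$ only through $\sigma^2/T$, the theorem also gives the worst-case value of a better baseline. Dividing the variance by a given factor is asymptotically the same as multiplying the budget by it.

\begin{takeaway}{1}
Under the inequality used to derive the SNR rule, no optimizer improves its worst-case guarantee by any constant factor. The guarantee can be reached without knowing the SNR.
\end{takeaway}

\subsection{Smooth Objectives}\label{sec:smooth}
The hard objectives in Theorem~\ref{thm:lower} have kinks. Excluding them changes at most the constant.

\begin{thm}[Smooth Objectives]\label{thm:smooth}
There are absolute constants $c_0,c_1>0$ such that, for every $c_0L$-Lipschitz profile of order $a\ge1$,
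\[
\liminf\ \cM^{\rm sm}_T/\eps_T\ge c_1 .
\]
If $a>1$, Theorem~\ref{thm:upper} also gives $\limsup\cM^{\rm sm}_T/\eps_T\le1$.
\end{thm}

The proof is in Appendix~\ref{app:smooth}.

\begin{takeaway}{2}
Smoothness of $J$, bounded variance and weak gradient domination give complexity $\Theta(\eps^{-3})$. A faster policy-gradient guarantee must use more than these assumptions.
\end{takeaway}

\section{Methodology}\label{sec:method}
Put $\ell=\lceil\log T\rceil$, $\eta=1/\ell$ and $m=\ell^{22}$. We have not optimized the exponents. The algorithm fixes $\eta$ and adjusts the batch size $N$ toward the relation~\eqref{eq:rule}.

\subsection{Robust Gradient Estimate}
For $n\ge\ell^3$, define $\Grad(\theta,n)$ as follows, using fresh prompts throughout. Compute $\ell^2$ block means, each from $\lceil n/\ell^3\rceil$ gradient samples. For each block mean, find the smallest ball around it that contains more than half of the block means. Let $c$ be a block mean whose ball is smallest. Then average $\lceil n\rceil$ new samples, and return the projection of this average onto the ball of radius $\ell^4/\sqrt n$ around $c$. The cost is $(1+O(1/\ell))n$ queries.

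\subsection{Tracking the SNR Rule}
Let $S$ be the squared gradient norm and $Q$ the second moment of the batch gradient. Under curvature $L$, the gain per unit of learning rate is $D=S-L\eta Q/2$. Rule~\eqref{eq:rule} reads $\eta=S/(LQ)$, which is equivalent to $D=S/2$. This form does not mention $L$. Averages of both sides over an epoch can be measured with a vanishing fraction of the budget.

\begin{algorithm}[ht]
\caption{SNR tracking with budget $T$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat\theta\leftarrow0$ and $N\leftarrow\ell^5$. As soon as $T$ queries are spent, stop and return $\hat\theta$.
\FOR{each epoch}
\STATE $\theta_0\leftarrow\hat\theta$
\FOR{$t=0,\dots,m-1$}
\STATE $v_t\leftarrow\Grad(\theta_t,N)$ and $\theta_{t+1}\leftarrow\theta_t+\eta v_t$
\STATE $v_{t,i}\leftarrow\Grad(\theta_t+\frac i\ell\eta v_t,\ N/\ell^2)$ for $i=0,\dots,\ell-1$
\ENDFOR
\STATE $\hat S\leftarrow\avg_t\langle v_{t,0},v_t\rangle$,\quad $\hat D\leftarrow\avg_{t,i}\langle v_{t,i},v_t\rangle$,\quad $Q\leftarrow\avg_t\|v_t\|^2$
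\STATE $\tau\leftarrow\ell^{-3/2}(Q+1/N)$
\STATE If $\hat D\ge\tau$, set $\hat\theta\leftarrow\theta_m$.
\STATE If $\hat D\ge\tau+\hat S_+/2$, the epoch \emph{passes}: set $N\leftarrow\max\{\ell^5,\,N/(1+1/\ell)\}$.
\STATE Otherwise the epoch \emph{fails}: set $N\leftarrow(1+1/\ell)N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The batch size need not converge, because a problem can make passes and failures alternate. The proof pairs each failure with a later pass. With the threshold $1/2$, every such pair progresses at the optimal worst-case speed or faster.

\section{Conclusion and Limitation}
For superlinear profiles, the SNR bound is the asymptotic minimax loss, and one parameter-free algorithm attains it.

Three limitations remain. First, the exact constant is for one-sided smoothness. With a Lipschitz gradient we determine the loss only up to an absolute constant. Second, the lower bounds use high dimension and query access to the policy. Their per-prompt objectives are not smooth uniformly in $T$, and their scores are not bounded uniformly in $T$. They do not rule out faster methods that use further structure of the policy. Third, Theorem~\ref{thm:upper} is asymptotic and excludes $a=1$. Its lower-order terms are far too large for practical use of Algorithm~\ref{alg} as written, and we report no experiments.

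\appendix
\section{Proofs for Section~\ref{sec:main}}
Rescaling $\theta$ multiplies $L$, $\gamma$ and $\sigma^2$ by a common factor. It leaves $\cM_T$, $\cM_T^{\rm sm}$, $\Psi$ and $(V_t)$ unchanged. In the lower bounds we may therefore fix $L$ as we like.

\subsection{Hiding a Chain in the Prompts}\label{app:hide}
A \emph{chain} is a sum of Lipschitz functions $h(y)=h_1(y_1)+\sum_{k=2}^Kh_k(y_{k-1},y_k)$ on $\RR^K$. Each term comes with a bounded measurable choice of gradient, and all other gradients are obtained by the sum, product and chain rules. Let $h^{(k)}$ be $h$ with $y_k$ frozen at $0$. We require, for some $\rho,B_1,\dots,B_K>0$:
\begin{itemize}
\item[(C1)] For $k\ge2$, $h_k$ and $\nabla h_k$ vanish when $|y_{k-1}|,|y_k|\le\rho$.
\item[(C2)] If $|y_j|\le\rho$ for all $j\ge k$, then $|h-h^{(k)}|\le B_k|y_k|$ and $\|\nabla h-\nabla h^{(k)}\|\le B_k$.
\end{itemize}
Fix a smooth, concave, nondecreasing function $\Phi$ with $\Phi(u)=u$ for $u\le1/4$ and $\Phi$ constant on $[1/2,\infty)$. For orthonormal $e_1,\dots,e_K\in\RR^d$, put
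\begin{equation}\label{eq:hard}
y_k=\langle e_k,\theta\rangle,\qquad f(\theta)=\tfrac12\|\theta\|^2-h(y)+\text{const},\qquad J=\tfrac34-\Phi(f).
\end{equation}
The constant is chosen so that $\inf f=0$. Thus $\cL=\Phi(f)$ and $J\in[1/4,3/4]$. Where $\cL\le2\Delta$, we have $\cL=f$ and $\nabla J=-\nabla f$.

\begin{lem}[Hiding]\label{lem:hide}
Let $K>T$, and let $p_k\in(0,1]$ satisfy $B_k^2(1/p_k-1)<\sigma^2$. Let $(k_t)$ start at $0$, move from $k$ to $k+1$ with probability $p_{k+1}$, and otherwise stay. Fix $\delta>0$ and take $d$ large enough.

For each frame $(e_k)$ there is a problem with objective~\eqref{eq:hard}, $\beta=0$, two outputs, binary rewards and the variance-optimal baseline that satisfies Assumption~\ref{ass:noise}. Its policy is $C^\infty$ if $h$ is. Moreover, if the frame is uniformly random, then for every algorithm there is a random integer $\hat k$, stochastically dominated by $k_T$, such that with probability at least $1-\delta$,
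\[
\cL(\hat\theta)\ge1/4\qquad\text{or}\qquad|\langle e_j,\hat\theta\rangle|\le\delta\ \text{ for all }j>\hat k .
\]
\end{lem}

\begin{proof}
\emph{Construction.} Let $J^{(k)}$ be $J$ with $h$ replaced by $h^{(k)}$. Since $h$ is Lipschitz, $J$ and all $J^{(k)}$ equal the same constant outside a ball of some radius $r_0$ independent of $d$. There $\cL\ge1/4$.

Let $\omega:\RR\to[0,1]$ be smooth, supported in $[-\rho,\rho]$, and equal to $1$ on $[-\rho/2,\rho/2]$. For small $\rho'<\rho/2$, let $\chi:\RR\to[0,1]$ be smooth, supported in $[-\rho',\rho']$, equal to $1$ near $0$, and such that $|t\chi'(t)|\le\rho'$. A slowly varying function of $\log|t|$ will do. Define
\[
n_k=\chi(y_k)\prod_{j>k}\omega(y_j)\,\bigl(J-J^{(k)}\bigr).
\]
A prompt is a vector $q=(Z_1,\dots,Z_K)$ of independent Bernoulli$(p_k)$ variables. The policy returns the output with reward $1$ with probability
\[
J_q=J+\sum_k(Z_k/p_k-1)\,n_k ,
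\]
and the output with reward $0$ otherwise. By (C2), $|n_k|\le B_k\rho'$, so $J_q\in(0,1)$ for small $\rho'$. Also $\EE J_q=J$.

\emph{Variance.} The two scores are $\nabla J_q/J_q$ and $-\nabla J_q/(1-J_q)$. With $b_\theta(q)=1-J_q$, both outputs give $\hat g=\nabla J_q$. This baseline is therefore variance-optimal, and
\[
\tr\bH=\sum_k(1/p_k-1)\|\nabla n_k\|^2 .
\]
Because of the cutoffs, $n_k$ and $\nabla n_k$ vanish unless $|y_j|\le\rho$ for all $j\ge k$. By (C1), they also vanish unless $k=1$ or $|y_{k-1}|>\rho$. So at most one term of the sum is nonzero.

On the support of the cutoffs, (C2) gives $|J-J^{(k)}|\le B_k|y_k|$ and $\|\nabla J-\nabla J^{(k)}\|\le B_k+O(\rho')$. Here we used that $0\le\Phi'\le1$, that $\Phi''$ is bounded, and that $\nabla f$ is bounded on the ball of radius $r_0$. The derivatives of the cutoffs contribute $O(\rho')$ to $\nabla n_k$. Hence $\|\nabla n_k\|\le B_k+O(\rho')$, with constants independent of $d$. Fix $\rho'$ so small that Assumption~\ref{ass:noise} holds.

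\emph{What a query reveals.} The answer to a query is a function of $J_q(\theta)$, $\nabla J_q(\theta)$ and independent randomness. Choose $\delta'\in(0,\delta]$ with $\chi=1$ on $[-2\delta',2\delta']$. Suppose that $|y_j|\le\delta'$ for all $j>k$. Then, both in value and in gradient,
\begin{equation}\label{eq:answer}
J_q=J^{(k+1)}+\frac{Z_{k+1}}{p_{k+1}}\bigl(J-J^{(k+1)}\bigr)+\sum_{j\le k}(Z_j/p_j-1)\,n_j .
\end{equation}
By (C1), $J^{(k+1)}$ involves only $e_1,\dots,e_k$ at this point, and $J$ involves only $e_1,\dots,e_{k+1}$. A term $n_j$ with $j\le k$ vanishes unless $|y_k|\le\rho$, and in that case $h_{k+1}$ vanishes. So these terms involve only $e_1,\dots,e_k$. The answer thus depends only on $Z_1,\dots,Z_{k+1}$, on $e_1,\dots,e_k$, and, if $Z_{k+1}=1$, on $e_{k+1}$.

\emph{An idealized run.} Keep a counter, initially $0$. When the counter is $k$ and prompt $q$ is queried, increase it by the entry $Z_{k+1}$ of $q$. Then answer as if every $e_j$ beyond the new counter were zero. Let $\hat k$ be the final counter.

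Before such a query, the entry $Z_{k+1}$ is either known to be $0$ or has never been used. The counter therefore advances with conditional probability at most $p_{k+1}$. Coupling it with $(k_t)$ whenever the two are equal shows that $k_T$ dominates $\hat k$.

Treat $\hat\theta$ as query number $T+1$. Consider the event that the counter equals $k$ before query $t$. This event, and the point $\theta$ queried on it, are determined by $e_1,\dots,e_k$ and by randomness independent of the frame. Given these, each $e_j$ with $j>k$ is uniform on the unit sphere of a space of dimension $d-k$. If $\|\theta\|\le r_0$, then $|\langle e_j,\theta\rangle|>\delta'$ has probability at most $r_0^2/(\delta'^2(d-K))$. For large $d$, a union bound excludes all these events with probability at least $1-\delta$. In that case, by~\eqref{eq:answer} and induction on $t$, the real and idealized runs coincide. Queries outside the ball receive the same constant answer in both runs.
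\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=1$ and $K=T+1$. For small $\lambda>0$, define
\[
W_1=V_0-\lambda,\qquad s_k^2=\gamma(W_k)+\lambda,\quad W_{k+1}=W_k-\tfrac12s_k^2\quad(k\le T),\qquad s_K^2=2W_K .
\]
Since $\gamma(u)\le u$, all these numbers are positive for small $\lambda$. For every $k\le K$,
\[
W_k=\tfrac12\sum_{j\ge k}s_j^2,\qquad s_k^2>\gamma(W_k).
\]
Put $p_k=(s_k^2+\lambda)/(s_k^2+\lambda+\sigma^2)$. For small $\kappa>0$, let
\[
h_1=s_1|y_1|,\qquad h_k=s_k\bigl(|y_k|+\kappa|y_{k-1}|-\kappa^2\bigr)_+\quad(k\ge2).
\]
Below, $O(\kappa)$ is uniform in $\theta$ and $d$, with $\lambda$ and $T$ fixed.

Let $\alpha_1=1$, $\alpha_{K+1}=0$, and $\alpha_k=\mathbf 1\{h_k>0\}$ for $2\le k\le K$. With $\operatorname{sign}(0)=1$, choose the gradient
\[
\partial_kh=\operatorname{sign}(y_k)\,w_k,\qquad w_k=\alpha_ks_k+\kappa\,\alpha_{k+1}s_{k+1}.
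\]
Conditions (C1) and (C2) hold with $\rho=\kappa^2/4$ and $B_k=(1+\kappa)s_k$. For small $\kappa$ we have $B_k^2(1/p_k-1)<\sigma^2$, so Lemma~\ref{lem:hide} applies.

\emph{Assumption~\ref{ass:smooth}.} The function $h$ is convex, and the chosen gradient is a subgradient. Hence
\[
f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\tfrac12\|\theta'-\theta\|^2.
\]
The same inequality holds for $\Phi(f)$, because $\Phi$ is concave and $0\le\Phi'\le1$.

\emph{A formula for the loss.} We have $h=\sum_kw_k|y_k|-\kappa^2\sum_{k\ge2}\alpha_ks_k$. Completing the square gives
\[
\tfrac12\|\theta\|^2-h=\tfrac12\|\nabla f\|^2+c(\alpha),\qquad
c(\alpha)=\kappa^2\sum_{k\ge2}\alpha_ks_k-\tfrac12\sum_kw_k^2=-\tfrac12\sum_k\alpha_ks_k^2+O(\kappa).
\]
For small $\kappa$, $c(\alpha)$ is smallest when $\alpha_1=\dots=\alpha_K=1$. This pattern occurs, with $\nabla f=0$, at the corresponding point $\sum_kw_ke_k$. Therefore
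\begin{equation}\label{eq:lossformula}
f=\tfrac12\|\nabla f\|^2+\tfrac12\sum_{k\le K:\ \alpha_k=0}s_k^2+O(\kappa),
\end{equation}
and $f=\frac12\|\nabla f\|^2$ exactly when $\alpha_1=\dots=\alpha_K=1$.

\emph{Assumption~\ref{ass:signal}.} We have $f(0)=W_1+O(\kappa)\le\Delta$. Let $f(\theta)\le2\Delta$. If $\alpha_1=\dots=\alpha_K=1$, then $\|\nabla f\|^2=2f\ge\gamma(f)$.

Otherwise, let $k+1\le K$ be the first index with $\alpha_{k+1}=0$. Then $|y_k|\le\kappa$ and $w_k=s_k$, so $\|\nabla f\|^2\ge s_k^2-O(\kappa)$. By~\eqref{eq:lossformula},
\[
f\le W_k+\tfrac12\bigl(\|\nabla f\|^2-s_k^2\bigr)+O(\kappa).
\]
Since $\gamma$ is nondecreasing and $1$-Lipschitz,
\[
\gamma(f)\le\gamma(W_k)+\|\nabla f\|^2-s_k^2+O(\kappa)\le\|\nabla f\|^2
\]
for small $\kappa$, because $s_k^2>\gamma(W_k)$.

\emph{The output.} Suppose that $|y_j|\le\delta$ for all $j>\hat k$. For each such $j$, either $\alpha_j=0$ or $|\langle e_j,\nabla f\rangle|\ge s_j-\delta$. By~\eqref{eq:lossformula}, $f\ge W_{\hat k+1}-O(\kappa+\delta)$. Since $W_k$ is decreasing and below $1/4$, Lemma~\ref{lem:hide} gives
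\[
\cM_T\ge\EE W_{k_T+1}-O(\kappa+\delta).
\]
Let $\delta$, $\kappa$ and $\lambda$ tend to zero, in this order. By continuity of $\gamma$, $\EE W_{k_T+1}\to\EE V_T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}\label{app:upper}
In this subsection, constants may depend on $L,\sigma,\gamma,\Delta$ but not on the problem, and $T$ is large. We analyze the first $T$ epochs of the algorithm run without a budget.

For an epoch, let $S=\avg_t\|\nabla J(\theta_t)\|^2$. Let $m\eta\Gamma$ be the decrease of $\cL(\hat\theta)$ during the epoch. The epoch uses $(1+O(1/\ell))mN$ queries.

\begin{lem}[One Epoch]\label{lem:epoch}
There is $\zeta=O(\ell^{-1/2})$ such that, with probability at least $1-T^{-2}$, each of the first $T$ epochs satisfies $Q=O(S+1/N)$ and the following.
\begin{itemize}
\item[(i)] $\Gamma\ge\bigl[(1-\zeta)S-(1+\zeta)L\eta\sigma^2/(2N)\bigr]_+$.
\item[(ii)] If the epoch passes, then $\Gamma\ge S/2+\ell^{-3/2}/(4N)$.
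\item[(iii)] The epoch passes if $(1-\zeta)S\ge(1+\zeta)L\eta\sigma^2/N$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{One call.} Consider $\Grad(\theta,n)$, and put $r=2\sigma\sqrt{\ell^3/n}$ and $G=\ell^4/\sqrt n$. By Chebyshev's inequality, each block mean is within $r$ of $\nabla J$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell^2/8}$. In that case the selected ball has radius at most $2r$ and contains one of them. So $\|c-\nabla J\|\le3r\le G/2$.

Given such a center, the projection ball contains $\nabla J$. The projection moves the average $\bar g$ only if $\|\bar g-\nabla J\|>G/2$, and then by at most $\|\bar g-\nabla J\|$. The error $\xi$ of the returned vector therefore satisfies
\[
\|\xi\|\le2G,\qquad\EE\|\xi\|^2\le\sigma^2/n,\qquad\|\EE\xi\|\le\frac{2\sigma^2}{nG}.
\]
For the martingale bounds, set $\xi=0$ when $\|c-\nabla J\|>G/2$. Every call has $n\ge N/\ell^2$. Its error thus has norm at most $2\ell^5/\sqrt N$ and conditional bias $O(\ell^{-3}/\sqrt N)$.

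\emph{Averages.} Let $\xi_0,\dots,\xi_{m-1}$ be such errors, and let $x_t$ be determined before $\xi_t$. Hoeffding's lemma and Markov's inequality give, for any $\lambda>0$ fixed before the epoch and except with probability $2e^{-\ell^2}$,
\[
\Bigl|\sum_t\langle x_t,\xi_t-\EE[\xi_t\mid\text{past}]\rangle\Bigr|\le\frac{2\lambda\ell^{10}}{N}\sum_t\|x_t\|^2+\frac{\ell^2}{\lambda}.
\]
Taking $\lambda=N\ell^{-12}$ and adding the bias, we obtain
\begin{equation}\label{eq:conc}
|\avg_t\langle x_t,\xi_t\rangle|=O(\ell^{-2})\bigl(\avg_t\|x_t\|^2+1/N\bigr).
\end{equation}
Apply this with $x_t=\nabla J(\theta_t)$ to the errors of $v_t$. For each $i$, apply it with $x_t=v_t$ to the errors of $v_{t,i}$.

The errors of $v_t$ have squared norm at most $4\ell^8/N$. Since $m=\ell^{22}$, Azuma's inequality bounds their mean square by $(\sigma^2+O(\ell^{-2}))/N$, except with probability $e^{-\ell^2}$. Over $T$ epochs, all the exceptional events together have probability at most $T^{-2}$.

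\emph{Consequences.} Put $E=S+1/N$ and $D=\avg_{t,i}\langle\nabla J(\theta_t+\frac i\ell\eta v_t),v_t\rangle$. Outside the exceptional events,
\[
S-O(\ell^{-2})E\le Q\le S+\sigma^2/N+O(\ell^{-2})E .
\]
Thus $\tau=\Theta(\ell^{-3/2}E)$. By~\eqref{eq:conc}, both $\avg_t\langle\nabla J(\theta_t),v_t\rangle$ and $\hat S$ equal $S+O(\ell^{-2})E$. Also $\hat D=D+O(\ell^{-2})E$.

Assumption~\ref{ass:smooth} implies $\langle\nabla J(\theta')-\nabla J(\theta),\theta'-\theta\rangle\ge-L\|\theta'-\theta\|^2$. Since $\avg_i(i/\ell)\le1/2$, it follows that
\[
\hat D\ge S-L\eta Q/2-\tau/4 .
\]
Applying Assumption~\ref{ass:smooth} to each of the $\ell$ pieces of each step gives
\[
\frac{J(\theta_m)-J(\theta_0)}{m\eta}\ge D-\frac{L\eta Q}{2\ell}\ge\hat D-\tau/4 .
\]
Whether or not $\hat\theta$ is updated, we therefore have $\Gamma\ge(\hat D-\tau)_+$. Moreover, since $\eta=1/\ell$,
\[
L\eta Q/2+2\tau\le\frac{L\eta\sigma^2}{2N}+O(\ell^{-1/2})\,(S+\eta/N).
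\]
This proves (i). It also proves (iii), because $|\hat S-S|\le\tau/4$ gives $\hat D-\tau-\hat S_+/2\ge S/2-L\eta Q/2-2\tau$. If the epoch passes, then $\Gamma\ge3\tau/4+\hat S_+/2\ge S/2+\tau/4$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:epoch}. By (i), $\cL(\hat\theta)$ never increases.

\emph{Phases.} Define $u_1$ by $\gamma(u_1)=T^{-1/4}$. Put $u_j=u_1(1-1/\ell)^{j-1}$ for $j\ge0$, and $u_{-1}=\Delta$. Phase $j\ge0$ consists of the epochs that start with loss in $(u_j,u_{j-1}]$. Define
\[
g_j=\gamma(u_{j+1}),\qquad N_j=L\eta\sigma^2/g_j,\qquad z=N/N_j .
\]
Since $\gamma(u)=O(u^a)$ and $\gamma(u)/u$ is nondecreasing,
\begin{equation}\label{eq:small}
g_j/u_j\le\gamma(u_1)/u_1=O\bigl(T^{-(1-1/a)/4}\bigr).
\end{equation}

\emph{Step 1: in phase $j$, every epoch satisfies}
\begin{equation}\label{eq:three}
\Gamma\ge g_j\Bigl[1-\zeta-\frac{1+\zeta}{2z}\Bigr]_+,\qquad
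\text{pass}\ \Rightarrow\ \Gamma\ge\frac{g_j}2,\qquad
z\ge\frac{1+\zeta}{1-\zeta}\ \Rightarrow\ \text{pass}.
\end{equation}
If $S\ge g_j$, this follows from Lemma~\ref{lem:epoch}. Suppose that $S<g_j$. We claim that $N<1/(\ell^2g_j)$.

Assumption~\ref{ass:smooth} with $\theta'=\theta+\nabla J(\theta)/L$ gives $\|\nabla J\|^2\le2L\cL$. Substituting this bound back into the assumption shows that $\sqrt{\cL}$ is $\sqrt{L/2}$-Lipschitz. If the claim failed, then $Q=O(\ell^2g_j)$. The path of the epoch would have length at most $m\eta\sqrt Q=O(m\sqrt{g_j})$, which is $o(\sqrt{u_j}/\ell)$ by~\eqref{eq:small}. All its iterates would have loss in $[u_{j+1},2\Delta]$. Assumption~\ref{ass:signal} would give $S\ge g_j$, a contradiction.

Hence $z=O(1/\ell)$. The first statement of~\eqref{eq:three} then says only that $\Gamma\ge0$, and the third is vacuous. The second follows from (ii), which gives $\Gamma\ge\ell^{1/2}g_j/4$.

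The batch size starts below $N_0$, and $N_j$ is nondecreasing in $j$. The third statement therefore implies that $z\le1+o(1)$ in every epoch.

\emph{Step 2: the cost of a phase.} Set aside the last epoch of the phase. Among the others, pair each failing epoch, of batch size $N$, with the next passing epoch of batch size $(1+1/\ell)N$, if there is one. Such a pass must occur between any two failures at $N$. So the pairs are disjoint, and at most one failure is unpaired for each value of $N$. These values form a geometric sequence. The unpaired failures and the last epoch thus cost $O(m\ell N_j)$ queries in total.

An epoch costs $(1+o(1))mN_jz$ queries and gains $m\eta\Gamma$. An unpaired pass has $\Gamma\ge g_j/2\ge(1-o(1))g_jz/2$. For a pair, use the inequality
\[
\frac12+\Bigl(1-\frac1{2z}\Bigr)_+\ge z\qquad(0<z\le1).
\]
It is clear for $z\le1/2$. For larger $z$, the difference of the two sides is $(2z-1)(1-z)/(2z)\ge0$. By~\eqref{eq:three}, the two values of $\Gamma$ in a pair therefore sum to at least $(1-o(1))g_jz$. In both cases the gain per query is at least
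\[
(1-o(1))\frac{\eta g_j}{2N_j}=(1-o(1))\frac{g_j^2}{2L\sigma^2}.
\]
The total gain before the last epoch is at most $u_{j-1}-u_j$. Uniformly in $j$, phase $j$ thus costs at most
\begin{equation}\label{eq:phase}
(1+o(1))\frac{2L\sigma^2(u_{j-1}-u_j)}{g_j^2}+O(m/g_j).
\end{equation}

\emph{Step 3: summation.} From $\gamma(u)=O(u^a)$ and~\eqref{eq:psi}, we have $\eps_T=\Omega(T^{-1/(2a-1)})$. Fix $c\in(0,1)$. Let $j^*\ge0$ be the first index with $u_{j^*}\le(1+2c)\eps_T$. Then $j^*=O(\ell^2)$. Phase $0$ costs $O(\sqrt T)$.

If $j^*\ge1$, then $u_{j^*+2}\ge(1+c)\eps_T$. For $j\ge1$, we have $u_{j-1}-u_j=(1+o(1))(u_{j+1}-u_{j+2})$, and $\gamma\le g_j$ on $[u_{j+2},u_{j+1}]$. By~\eqref{eq:scaling}, the first terms of~\eqref{eq:phase} for $1\le j\le j^*$ sum to at most
\[
(1+o(1))\,\Psi\bigl((1+c)\eps_T\bigr)\le(1+o(1))\,\frac{T}{1+c}.
\]
For the second terms, note that $T=\Psi(\eps_T)\ge2L\sigma^2c\,\eps_T/\gamma((1+c)\eps_T)^2$. Hence $1/g_j=O(\sqrt{T/\eps_T})=O(T^{a/(2a-1)})$ for $j\le j^*$. Since $a>1$, these terms sum to $o(T)$.

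Phases $0,\dots,j^*$ therefore use fewer than $T$ queries. In particular they contain fewer than $T$ epochs, and they finish within the budget. So $\cL(\hat\theta)\le(1+2c)\eps_T$ on the event of Lemma~\ref{lem:epoch}. Its complement contributes at most $T^{-2}=o(\eps_T)$ to the expectation. As $c$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}\label{app:exact}
\begin{lem}\label{lem:drift}
Let $0<c\le1/2$ and $A\ge1$. Let $(V_t)$ be a nonincreasing Markov chain with fixed $V_0\in(0,\Delta/2]$. Suppose that a step from $v$ has size at most $cv$ and mean at most $A\gamma(v)^2/(2L\sigma^2)$. Then $\liminf\EE V_T/\eps_T\ge(1-c)^2/A$.
\end{lem}
\begin{proof}
The function $P(v)=\Psi(v/(1-c))$ is convex and decreasing. On $[(1-c)v,v]$ we have $|P'|\le2L\sigma^2/((1-c)\gamma(v)^2)$. Each step thus increases $\EE P(V_t)$ by at most $A/(1-c)$. By Jensen's inequality, $P(\EE V_T)\le T'$, where $T'=P(V_0)+AT/(1-c)$. By~\eqref{eq:scaling}, $\EE V_T\ge(1-c)\eps_{T'}\ge(1-c)(T/T')\eps_T$.
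\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $V_0\le\Delta/2$, the chain of Theorem~\ref{thm:lower} satisfies Lemma~\ref{lem:drift} with $A=1$ and $c=\gamma(V_0)/(2LV_0)$. If $a>1$, then $c\to0$ as $V_0\to0$, so $\liminf\cM_T/\eps_T\ge1$. Theorem~\ref{thm:upper} gives the matching upper bound. If $\gamma(u)=\mu u$, then $c=\mu/(2L)$. The explicit formulas follow by integrating~\eqref{eq:psi}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:smooth}}\label{app:smooth}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
All constants in this proof are absolute.

\emph{The chain.} Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\varphi\ge0$ be smooth with $0\le\varphi'\le1$. We require that $\varphi'=1$ on $[-1/2,1]$, that $\varphi'=0$ outside $[-1,2]$, and that $\varphi'$ is nonincreasing on $[1,\infty)$. Then $\varphi(x)-x^2/2$ attains its maximum $c_*$ at $x=1$, and $c_*-\varphi(0)=1/2$.

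For $s_1\ge\dots\ge s_K>0$, put $x_0=1$, $x_k=y_k/s_k$ and $h_k=s_k^2\,\psi(x_{k-1})\varphi(x_k)$. Conditions (C1) and (C2) hold with $\rho=s_K/4$ and $B_k=Cs_k$. Let $\theta_\perp$ be the part of $\theta$ orthogonal to the frame. Then
\[
f=\tfrac12\|\theta_\perp\|^2+\sum_ks_k^2r_k,\qquad r_k=\tfrac12x_k^2-\psi(x_{k-1})\varphi(x_k)+c_*\ge0 ,
\]
and $f=0$ when $\theta_\perp=0$ and all $x_k=1$.

The Hessian of $h$ is tridiagonal with bounded entries, since $s_k\le s_{k-1}$. Thus $f$ has a bounded Hessian, and $\|\nabla f\|^2=O(f)$. As $\Phi''$ vanishes beyond $1/2$, the gradient of $\Phi(f)$ is $L_0$-Lipschitz for an absolute constant $L_0$. We normalize $L=L_0$.

\emph{Gradient bounds.} Write $\partial_j$ for the derivative along $e_j$. With $s_{K+1}=0$,
\[
\partial_jf=s_j\bigl(x_j-\psi(x_{j-1})\varphi'(x_j)\bigr)-\frac{s_{j+1}^2}{s_j}\,\psi'(x_j)\varphi(x_{j+1}),
\]
where the last term is absent for $j=K$. Let $k$ be the first index with $x_k<1/2$, or $k=K+1$ if there is none. If $k\le K$, then $\partial_kf\le s_k(x_k-\varphi'(x_k))\le-s_k/2$.

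For $j<k$, we have $\partial_jf=s_j(x_j-\varphi'(x_j))$. On $[1/2,\infty)$, the function $t-\varphi'(t)$ has slope at least $1$ and vanishes at $1$. Hence
\[
s_j^2r_j=s_j^2\int_1^{x_j}(t-\varphi'(t))\,dt\le(\partial_jf)^2 .
\]
For $j\ge k$, we use $r_j\le x_j^2/2+c_*$ and $|\partial_jf-s_jx_j|=O(s_j)$. These give $s_j^2r_j\le(\partial_jf)^2+O(s_j^2)$. So there is a constant $C_1\ge\max\{1,c_*\}$ such that
\begin{equation}\label{eq:smoothdom}
f\le\|\nabla f\|^2+\tfrac12W_k,\qquad W_k:=C_1\sum_{j\ge k}s_j^2 .
\end{equation}

\emph{The scales.} Take $c_0=1/(8C_1L_0)$, so that $\gamma(u)\le u/(8C_1)$. Put $\bar W_1=\Delta/2$. For $k\le T+1$, set
\[
s_k^2=4\gamma(\bar W_k),\qquad \bar W_{k+1}=\bar W_k-C_1s_k^2\ge\bar W_k/2 .
\]
Append $\lfloor\bar W_{T+2}/(C_1s_{T+1}^2)\rfloor$ further copies of $s_{T+1}$. Then $\bar W_k/2\le W_k\le\bar W_k$ for $k\le T+1$, and $s_k^2\ge4\gamma(W_k)$ for all $k\le K$.

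We check Assumption~\ref{ass:signal}. First, $f(0)\le c_*\sum_ks_k^2\le\Delta$. Now let $f\le2\Delta$. If $f\le2\|\nabla f\|^2$, then $\gamma(f)\le f/2\le\|\nabla f\|^2$. Otherwise,~\eqref{eq:smoothdom} gives $k\le K$ and $f\le W_k$. Hence $\gamma(f)\le s_k^2/4\le\|\nabla f\|^2$.

\emph{The output.} Apply Lemma~\ref{lem:hide} with $p_k=\min\{1,B_k^2/\sigma^2\}$. For small $\delta$, the bound $|y_j|\le\delta$ implies $r_j\ge1/4$. Letting $\delta\to0$, we get
\[
\cM_T^{\rm sm}\ge\frac{\EE\bar W_{k_T+1}}{8C_1}.
\]
The Markov chain $\bar W_{k_t+1}$ starts at $\Delta/2$, and its transition rule does not depend on $T$. A step from $v$ has size at most $v/2$ and mean $O(\gamma(v)^2/\sigma^2)$. Lemma~\ref{lem:drift}, with $c=1/2$ and an absolute constant $A$, completes the proof.
\end{proof}

\end{document}
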